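# How Small Can the Source Tasks Be? A Per-Task Sample Threshold for Representation Learning in Linear MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

Multitask representation learning uses $T$ source tasks, with $N$ samples each, to reduce the number $n$ of samples needed for a new task. In linear regression a constant $N$ is enough, because more tasks make up for smaller ones. We show that this exchange fails in linear Markov Decision Processes (MDPs), even with a generative model.

Let $d$ be the representation dimension, $H$ the horizon, $A$ the number of actions and $\varepsilon$ the accuracy, and let $K=\min\{d,(H/\varepsilon)^{2/3}\}$. If $N\le c\min\{d,K2^{H/2}\}$ for an absolute constant $c$, then useful transfer can require $2^{\Omega(K)}/N^2$ source tasks. This holds with two actions, linear representations and fully adaptive queries. Conversely, $N\le n=O(dH^6\log(2A)/\varepsilon^2)$ and polynomially many tasks suffice for general representation classes, with no diversity or coverage assumption. For two actions, constant accuracy and $H=\lceil\log^2d\rceil$, the critical size of a source task is therefore $\tilde\Theta(d)$. We also show that two queries per task suffice when $T$ may be exponential in $d\log(dH/\varepsilon)$, while one query per task can be useless for every $T$.

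## 1 Introduction

Related reinforcement learning (RL) tasks often share a low-dimensional representation. An agent that extracts it from earlier tasks only has to fit a linear function when a new task arrives.

Lu, Huang and Du [1] analyzed this procedure for linear MDPs with a generative model and tasks drawn from a common distribution. In their bound for general representations, the source data appear only through the product $NT$. This suggests that many small tasks are as useful as a few large ones. Their theorem, however, also requires each $N$ to exceed a quantity that grows with the complexity of the whole representation class. In linear regression, requirements of this kind can be reduced to two samples per task [5]. We ask whether the same is true in RL:

> **Can more source tasks make up for fewer samples from each task?**

The answer is yes down to about $d$ samples per task, and no below that. The obstacle is the maximum in the Bellman equation. Two actions may differ only in the optimal value of the states they lead to, and detecting this difference can require solving a substantial part of a single task.

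### 1.1 Our Contributions

- **Small source tasks can be almost worthless (Theorem 1).** When $N\le c\min\{d,K2^{H/2}\}$, an entire source task is worth at most $N^22^{-cK}$ target queries. The required number of tasks is superpolynomial in $d$ at polylogarithmic horizon, and exponential in $d$ once $H/\varepsilon\ge d^{3/2}$. The bound is information-theoretic.
- **Source tasks need not be larger than the target (Theorem 2(a)).** Both $N$ and $n$ can be linear in $d$ and independent of the representation class, with polynomially many tasks. The learner constructs its own sampling distributions, and the task distribution is arbitrary.
- **The threshold concerns efficiency and needs a growing horizon (Theorem 2(b), (c)).** Two queries per task suffice with exponentially many tasks. For bounded $H$, $A$ and $1/\varepsilon$, a bounded number of queries per task suffices with polynomially many tasks.

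## 2 Related Work

For regression with a shared linear representation, Du et al. [2] and Tripuraneni et al. [3] proved transfer guarantees, and Cai et al. [6] obtained sharp rates for estimating the subspace. Products of independent labels from one task allow very small tasks [4, 5], and we use this device.

The closest question to ours is that of Aliakbarpour et al. [7], who study halfspaces on a $d$-dimensional representation with passive data. They show that $d+2$ examples per task are necessary and sufficient for learning from finitely many tasks, and that $\tilde O(d/\varepsilon^2)$ examples allow polynomially many. Their lower bound concerns identifiability. In our problem two queries already give identifiability, and the threshold separates polynomial from superpolynomial $T$. Bairaktari et al. [8] prove a conditional computational lower bound for multitask classification.

In RL, the analysis in [1] assumes diverse tasks and a given sampling distribution. It needs $N\gg D^2d^2$ for linear representations of $D$-dimensional inputs. Cheng et al. [9] and Agarwal et al. [10] treat exploration, using a model class for the transitions and reachability and span assumptions for transfer. The per-task bound of [9] has a term of order $d^4$ that does not decrease with $T$, and that of [10] grows at least as $d^5\log|\Phi|$. Their access models and target tasks differ from ours. Lower bounds in [10, 11] concern the lack of a generative model or a weak relation between source and target. To our knowledge, neither a superpolynomial cost of small source tasks nor a per-task budget linear in $d$ was known in the present setting.

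Our proofs borrow several ideas. Butterfly reachability is a standard hard problem for data structures [13]. The correlation between a rectified linear function and a parity is used in [14]. The product argument in Lemma A.3 follows direct product theorems for decision trees [15, 16]. The upper bound uses sparse sampling [17], an exchange argument for determinant maximization [18], a leave-one-out compression argument [19], and a decoupling step like that of [20]. Querying one task at states produced by another is the cross-sampling idea of [10].

## 3 Problem Setup

### 3.1 Notations

Write $[n]=\{1,\dots,n\}$, and write $\Lambda^\dagger$ for the pseudo-inverse of $\Lambda$. An *ellipsoid* is a set $\{z\in\operatorname{range}\Lambda:z^\top\Lambda^\dagger z\le1\}$ with $\Lambda\succeq0$. The constants in $O(\cdot)$ and $\operatorname{poly}(\cdot)$ are absolute, and $\varepsilon\in(0,1]$ throughout.

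### 3.2 Linear MDP

Level $h$ has a finite, arbitrarily large state space $\mathcal S_h$. The action set $\mathcal A$ has size $A$, and the initial distribution $\rho$ is known. We write $x=(s,a)$. A representation is a sequence of maps $\phi_h:\mathcal S_h\times\mathcal A\to\mathbb R^d$, $h\in[H]$. A task $\mu$ is a linear MDP [12] with representation $\phi$ if
$$P^\mu_h(\cdot\mid x)=\langle\phi_h(x),\psi^\mu_h(\cdot)\rangle,\qquad r^\mu_h(x)=\langle\phi_h(x),\theta^\mu_h\rangle .$$
Consequently $r_h^\mu+P_h^\mu V$ is linear in $\phi_h$ for every function $V$. We use $V^\pi$, $V^\star$ and $Q^\star$ for the usual value functions.

### 3.3 Multitask Learning Procedure

The $T$ source tasks and the target are drawn independently from an unknown distribution $\eta$. All have the same unknown representation $\phi^*$, which belongs to a known class $\Phi$. The learner makes at most $N$ queries to each source task and $n$ to the target, adaptively and in any order. It then outputs a policy $\hat\pi$. It is **$\varepsilon$-successful** if, for every $\phi^*\in\Phi$ and every such $\eta$,
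$$\mathbb E\,\mathbb E_{s\sim\rho}\big[V_1^\star(s)-V_1^{\hat\pi}(s)\big]\le\varepsilon$$
in the target task. The outer expectation covers the tasks, the answers and the learner's coins.

Our learners use *labelers*. A labeler for level $h$ first prepares on a task, possibly by querying it. This fixes a function $g=\phi_h^{*\top}w$ with values in $[0,H]$. On request it then returns, for any $x$, a label in $[0,H]$ with mean $g(x)$. Labels are independent given the task and the preparation. The basic example returns $R+V(s')$, where $(R,s')$ answers a query at $x$ and $V$ was fixed during preparation.

Set $\omega=\varepsilon/(10H)$ and $q=\lceil dH^2\log(2A^H)/\omega^2\rceil$. Appendix B specifies the labelers and the remaining sample sizes.

**Algorithm 1 (source tasks).** Using one query per task, build state distributions $\nu_1,\dots,\nu_H$ as in Lemma B.2. Then, for $h=H,\dots,1$:

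1. For each of many fresh tasks, draw $x,x'$ independently from $\nu_h\times\operatorname{Unif}(\mathcal A)$ and multiply their labels.
2. Fit these products by a function $\hat\phi_h(x)^\top M\hat\phi_h(x')$, as in Lemma B.3.
3. From a fresh pool of pairs, select $x_{h,1},\dots,x_{h,q}$ to maximize the determinant of $\Lambda_h=\sum_j\hat\phi_h(x_{h,j})\hat\phi_h(x_{h,j})^\top$, as in Lemma B.1. Let $\mathcal E_h=\{z\in\operatorname{range}\Lambda_h:z^\top\Lambda_h^\dagger z\le 2d/q\}$.

**Algorithm 2 (target task).** Set $\hat V_{H+1}=0$. For $h=H,\dots,1$:

1. Obtain labels $y_1,\dots,y_q$ at $x_{h,1},\dots,x_{h,q}$.
2. Let $\lambda_{h,j}(x)=\hat\phi_h(x)^\top\Lambda_h^\dagger\hat\phi_h(x_{h,j})$ if $\hat\phi_h(x)\in\mathcal E_h$, and $\lambda_{h,j}(x)=0$ otherwise. Form the truncated least-squares fit $f_h(x)=\sum_j\lambda_{h,j}(x)y_j$.
3. Round $f_h$ to a fixed minimum-size $\omega$-net, in supremum norm, of all possible fits. Clip the result to $[0,H-h+1]$ to get $\hat Q_h$.
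4. Let $\hat V_h=\max_a\hat Q_h(\cdot,a)$, and let $\hat\pi_h$ be greedy for $\hat Q_h$.

## 4 Assumptions

**Generative model.** A query $(h,x)$ to task $\mu$ returns a reward in $[0,1]$ with mean $r^\mu_h(x)$ and a state drawn from $P_h^\mu(\cdot\mid x)$, using fresh randomness.

**Representation class.** At each level there are at most $J$ known encodings $\xi:\mathcal S_h\times\mathcal A\to\mathbb R^D$. Every candidate $\phi_h$ equals $B^\top\xi$ for one of them and some $B\in\mathbb R^{D\times d}$. Put
$$\mathcal C(\Phi)=D^2+\log J.$$
Linear representations have $J=1$. An arbitrary finite class is covered by $D=d$ and $J=|\Phi|$.

We assume nothing further about $\eta$ or $\psi^\mu$. In particular, we do not impose the diversity assumption of [1], and our hard instance does not satisfy it. In the stationary model of [1], that assumption at level $H$ makes the reward vectors span $\mathbb R^d$, so rewards alone reveal the representation. We allow features that matter only through transitions.

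## 5 Linear Representation Function Analysis

Small source tasks fail already for linear representations.

**Theorem 1 (lower bound).** *There is an absolute constant $c>0$ with the following property. Let $H\ge46$, $m\ge1$ and $K=\min\{d,(H/\varepsilon)^{2/3}\}\ge1/c$. There is a class of $2^m$ linear representations, with $A=2$ and $D=\max\{2m,d\}$, for which every $\varepsilon$-successful learner with*
$$1\le N\le c\min\{d,\;K2^{H/2}\}$$
*satisfies*
$$n+N^2\,2^{-cK}\,T\;\ge\;m/8 .$$
*If $N=1$, then $n\ge m/2$ regardless of $T$.*

The parameter $m$ is arbitrary. Thus either the target needs a number of queries proportional to $m=\log_2|\Phi|$, or
$$T\ge \frac{m\,2^{cK}}{16N^2}.$$
With $H=46$ and $\varepsilon=d^{-3/2}$, the latter is $m\,2^{\Omega(d)}$ for all $N\le cd$. With $\varepsilon=1$ and $H=\lceil\log^3d\rceil$, it is $m\,d^{\Omega(\log d)}$.

**Remark 1.** In the hard instance, all features are probability vectors and all rewards are deterministic. Every task has the same $Q_1^\star$. The learner cannot find the optimal first action even though it is common to all tasks.

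**Remark 2.** The hard tasks have only $O(\log d)$ distinct levels. Placing these in orthogonal coordinates gives a stationary linear MDP, as in [1], of dimension $O(d\log d)$. The theorem also applies to the stronger goal in [1] of near-optimality from every initial state.

## 6 General Representation Function Analysis

The next theorem gives three budgets that suffice for every class in Section 4.

**Theorem 2 (upper bounds).** *Write $\mathcal C=\mathcal C(\Phi)$. For each row below there is an $\varepsilon$-successful learner.*

| | $N$ | $n$ | $T/(\mathcal C\log 2\mathcal C)$ |
|---|---|---|---|
| (a) | at most $n$ | $O(dH^6\log(2A)/\varepsilon^2)$ | $\operatorname{poly}(d,H,A,1/\varepsilon)$ |
| (b) | $2$ | $O(dH^6\log(2A)/\varepsilon^2)$ | $(2dH/\varepsilon)^{O(d)}\operatorname{poly}(A)$ |
| (c) | $(2AH/\varepsilon)^{O(H)}$ | $d\,(2AH/\varepsilon)^{O(H)}$ | $\operatorname{poly}(d,H,A,1/\varepsilon)$ |

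**Corollary 3 (the threshold).** *Let $A=2$, let $H$ and $1/\varepsilon$ be at most polylogarithmic in $d$, and let $H\ge\log^2d$. Require $n$ to be polynomial in $d$, and $T$ to be polynomial in $d$ and $\mathcal C(\Phi)$. Then $N=d\operatorname{polylog}(d)$ suffices for every class, while $N\le cd$ does not for large $d$.*

*Proof.* Sufficiency is Theorem 2(a). For necessity, apply Theorem 1 with $m$ equal to 16 times the bound on $n$. Then $\mathcal C(\Phi)$ is polynomial in $d$. Since $K\ge\log^{4/3}d$, the required $T$ is superpolynomial. ∎

When $H\ge46$ and $d^{3/2}\le H/\varepsilon\le\operatorname{poly}(d)$, Theorems 1 and 2(b) also match. The dependence of $T$ on $d$ is then $2^{\tilde\Theta(d)}$ throughout the range $2\le N\le cd$.

**Relation to LAFA.** The Least-Activated-Feature-Abundance criterion $\kappa$ of [1] is the inverse of the smallest eigenvalue of the feature second moment under the target design. Our rescaled features $\sqrt{q/(2d)}\,(\Lambda_h^\dagger)^{1/2}\hat\phi_h$ have norm at most one wherever Algorithm 2 uses them. Their second moment under the design is $I/(2d)$ on their span. So the learner constructs a design with $\kappa=2d$.

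## 7 Conclusion

In linear MDPs, additional tasks compensate efficiently for smaller tasks only down to a threshold. In the regime of Corollary 3 this threshold is $\tilde\Theta(d)$, and it does not depend on the representation class.

Our results concern sample complexity, and we do not claim computational efficiency. We have not optimized the constants or the polynomial in $T$. The exact dependence of the threshold on $H$ and $\varepsilon$ remains open, as does the optimality of the exponent $2/3$.

# Appendix

## Proof Sketch

**Lower bound.** The first action controls the parity of $k$ hidden signs. The second action selects the better of their sum and its negative, so the Bellman maximum turns the parity into a value gap. Each sign is a product along a path to a hidden exit in a butterfly network. A task reveals nothing about the representation unless, for some set of samples, the learner has read all uncancelled path edges in all $k$ networks. This has probability exponentially small in $k$.

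**Upper bound.** One query to a fresh task simulates the average MDP, from which we build distributions covering the states reachable in typical tasks. Two labels from one task estimate the second moment of the regression target. This moment determines features and a design that work for a new task. In part (a), nearly all of a source task's budget is spent preparing the next level's value function.

## Appendix A. Linear Representation Class Analysis

### A.1 The Hard Instance

Fix $k\ge6$ with $k\equiv2\pmod 4$, and fix $L\ge21$. Put $W=2^L$ and $G=H-L-2$. Suppose that
$$4kW\le d,\qquad G\ge1,\qquad 1\le N\le2^{-32}kW. \tag{1}$$
The actions are $\pm1$.

The *butterfly* has node layers $0,\dots,L$, each a copy of $\{\pm1\}^L$. Edge $(\ell,u,a)$ joins $u$ in layer $\ell-1$ to $u^{\ell\leftarrow a}$ in layer $\ell$, where coordinate $\ell$ is replaced by $a$. Each input in layer $0$ has exactly one path to each output in layer $L$.

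A task consists of $k$ independent *blocks*. Block $j$ is a butterfly with independent uniform signs $\chi_j(e)$ on its edges and an independent uniform output $o_j$, called its *exit*. Let $X_j(u)$ be the product of the signs on the path from input $u$ to $o_j$.

The representation is indexed by $\sigma\in\{\pm1\}^m$, which is shared by all tasks. The MDP is as follows.

- **Level 1.** The state $i$ is uniform on $[m]$. Under action $a$, the next state is $(u_j,y_j)_{j\le k}\in(\{\pm1\}^L\times\{\pm1\})^k$ with probability
$$(2W)^{-k}\Big(1+\sigma_ia\prod_{j}y_jX_j(u_j)\Big). \tag{2}$$
- **Level 2.** Action $a$ leads to $(j,u_j,ay_j)$, with $j$ uniform on $[k]$.
- **Level $\ell+2$, for $\ell\in[L]$.** Action $a$ takes $(j,u,b)$ to $(j,u^{\ell\leftarrow a},b\,\chi_j(\ell,u,a))$.
- **The last $G$ levels.** The state $(j,u,b)$ stays fixed and pays $\mathbf 1\{u=o_j,\ b=1\}$.

All other rewards are zero.

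At level 1, the feature of $(i,a)$ is $e_1$ if $a=\sigma_i$ and $e_2$ otherwise. At level 2 it is the vector of transition probabilities, which does not depend on the task. At later levels it is the indicator vector of $(j,u,b,a)$. After padding with zeros, every task is a $d$-dimensional linear MDP.

Encode level-1 pairs by their indicator vectors in $\mathbb R^{2m}$, and other pairs by their features. The $2^m$ representations are then linear, with $D=\max\{2m,d\}$.

### A.2 Basic Lemmas

**Lemma A.1 (value gap).** *In every task and for every $i$,*
$$\Delta:=Q_1^\star(i,\sigma_i)-Q_1^\star(i,-\sigma_i)\ge \frac{G}{\sqrt2\,k^{3/2}}.$$

*Proof.* The path to the exit is unique, so $V_3^\star(j,u,b)=G\,\mathbf 1\{bX_j(u)=1\}$. With $x_j=y_jX_j(u_j)$, this gives
$$V_2^\star=\frac G2+\frac G{2k}\Big|\sum_jx_j\Big|.$$
By (2), $x$ has density $1+\sigma_ia\prod_jx_j$ relative to the uniform distribution on $\{\pm1\}^k$. Hence $\Delta=(G/k)\,\mathbb E\big[|\sum_jx_j|\prod_jx_j\big]$ for uniform $x$. Apply Technical Lemma A.5. ∎

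The learner can simulate level-2 queries with its own coins. Every other query is of one of three kinds.

- A level-1 query returns a *sample* $(u_j,y_j)_{j\le k}$.
- An *edge query* returns one sign $\chi_j(e)$.
- An *exit query* reveals whether $u=o_j$. We give this answer even if $b=-1$.

The *record* of a task is its list of queries and answers, together with its exits. Write $(u_{sj},y_{sj})_{j\le k}$ for its $s$-th sample. For a set $I$ of samples, an edge of block $j$ is *$I$-odd* if it lies on an odd number of the paths from $u_{sj}$ to $o_j$, $s\in I$. The record is **leaky** if, for some nonempty $I$, every $I$-odd edge of every block has been queried.

The *null task* is defined in the same way, except that its samples are uniform and independent of everything else. Let $p_\sigma(\mathcal R)$ be the probability that a task has the exits in record $\mathcal R$ and gives the listed answers to the listed queries. Define $p_0(\mathcal R)$ likewise for the null task.

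**Lemma A.2 (only leaky records are informative).** *The probability $p_\sigma(\mathcal R)$ depends on $\sigma$ only through the coordinates queried at level 1. If $\mathcal R$ is not leaky, then $p_\sigma(\mathcal R)=p_0(\mathcal R)$.*

*Proof.* Suppose sample $s$ was requested at $(i_s,a_s)$. By (2),
$$p_\sigma(\mathcal R)=p_0(\mathcal R)\;\mathbb E\prod_s\Big(1+\sigma_{i_s}a_s\prod_jy_{sj}X_j(u_{sj})\Big),$$
where the expectation is over the unqueried edge signs, which are independent and uniform. This proves the first claim.

Expand the product over subsets $I$ of samples. Up to a fixed sign, the term for $I$ is the product of the signs of all $I$-odd edges. Its mean is zero if one of those edges is unqueried. In a record that is not leaky, only $I=\emptyset$ contributes. ∎

Let $\mathcal T_j$ be the set of edges on paths to $o_j$. An edge $(\ell,u,a)$ belongs to $\mathcal T_j$ exactly when $(u_1,\dots,u_{\ell-1},a)$ is a prefix of $o_j$. Thus a fixed layer-$\ell$ edge belongs to $\mathcal T_j$ with probability $2^{-\ell}$, and $\mathcal T_j$ has
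$$M_\ell=2^{L-\ell+1}$$
edges in layer $\ell$. The path from a uniform input uses a uniform one of these edges.

Define the *load* of block $j$ by adding $1/M_\ell$ for each query to a layer-$\ell$ edge of $\mathcal T_j$, and $1$ for each exit query that hits $o_j$. The block is *heavy* if its load is at least $\alpha=2^{-22}$.

**Lemma A.3 (few blocks are heavy).** *For any deterministic strategy making at most $N$ queries to the null task, the probability that at least $k/2$ blocks are heavy is at most $2^{-k}$.*

*Proof.* Draw all edge signs and all potential samples in advance, and condition on them. The exits remain independent and uniform. Put $N'=\lfloor4N/k\rfloor\le2^{-30}W$. Say that a block is *won* if its first $N'$ queries, or all its queries if there are fewer, give load at least $\alpha$.

First consider a strategy for a single block. Running it with every exit answer negative produces a fixed list of at most $N'$ queries. Over a uniform exit, each listed edge query has expected load $2^{-\ell}/M_\ell=1/(2W)$, and each listed exit query has expected load $1/W$. The actual run follows the list until the first hit, and a hit already gives the list load at least $1$. So winning implies that the list has load at least $\alpha$. By Markov's inequality, this has probability at most $N'/(\alpha W)\le2^{-8}$.

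Now fix a set $\mathcal J$ of blocks. Given any history, the exits are independent, and each is uniform on the values consistent with the answers in its own block. Let $v_j$ be the largest conditional probability of winning block $j$ over all ways to continue querying it. A query to block $j$ changes only $v_j$. By the definition of $v_j$ as a maximum, it does not increase $v_j$ in conditional expectation.

Hence $\prod_{j\in\mathcal J}v_j$ is a supermartingale. It starts at most $2^{-8|\mathcal J|}$, and it ends at least as large as the conditional probability that all blocks in $\mathcal J$ are won. That event therefore has probability at most $2^{-8|\mathcal J|}$.

Fewer than $k/4$ blocks receive more than $N'$ queries. If at least $k/2$ blocks are heavy, at least $k/4$ are therefore won. A union bound over $\mathcal J$ gives $2^k2^{-2k}=2^{-k}$. ∎

**Lemma A.4 (leaks are rare).** *For every $\sigma$ and every deterministic strategy making at most $N$ queries to a task, the record is leaky with probability at most $4N2^{-k/2}$.*

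*Proof.* By Lemma A.2, the total probability of non-leaky records is the same as for the null task, so we work with the null task. We may assume $N2^{-k}\le1/2$, since otherwise the claim is trivial.

Draw $N$ potential samples in advance. For a fixed nonempty $I\subseteq[N]$, call block $j$ *cheap for $I$* if every layer $\ell$ has fewer than $\alpha M_\ell$ edges that are $I$-odd. These events are independent across blocks. Put $t=|I|$ and $t_0=2^{-21}W$, a positive integer. We claim that
$$\Pr[\text{block $j$ is cheap for }I]\le16^{-\min\{t,t_0\}}. \tag{3}$$

Condition on $o_j$. If $t\le t_0$, choose $\ell$ with $2^{20}t\le M_\ell\le2^{21}t$. Then $\alpha M_\ell\le t/2$, and (3) follows from Technical Lemma A.6.

If $t>t_0$, use layer 1, where $M_1=2^{21}t_0$ and $\alpha M_1=t_0/2$. Condition on all but $t_0$ of the paths. Let $\beta$ be the conditional probability of fewer than $t_0/2$ odd edges in this layer. Draw the remaining $t_0$ paths twice, independently. If both draws give fewer than $t_0/2$ odd edges, then the $2t_0$ new paths on their own have fewer than $t_0$ odd edges. Technical Lemma A.6 gives $\beta^2\le16^{-2t_0}$, which proves (3).

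By (3), the probability that at least $k/2$ blocks are cheap for $I$ is at most
$$2^k\,2^{-2k\min\{t,t_0\}}\le2^{-k\min\{t,t_0\}}.$$
Since $N\le kt_0/2$, the sum over all nonempty $I$ is at most
$$\sum_{t\ge1}(N2^{-k})^t+2^{N-kt_0}\le2N2^{-k}+2^{-k/2}.$$

Finally, suppose that $I$ witnesses a leak. A block that is not heavy has fewer than $\alpha M_\ell$ queried edges of $\mathcal T_j$ in every layer, so it is cheap for $I$. Thus at least $k/2$ blocks are heavy or at least $k/2$ are cheap for $I$. Adding the bound of Lemma A.3 completes the proof. ∎

### A.3 Proof of Theorem 1

Draw $\sigma$ uniformly and fix the learner's coins. Call $i\in[m]$ *exposed* if it is queried at level 1 in the target or in a source task with a leaky record.

Consider one source task. Condition on $\sigma$ and on all other tasks, including the randomness of their answers. The learner is then a deterministic strategy for this task, so Lemma A.4 applies even when queries to different tasks are interleaved. Hence
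$$\mathbb E[\text{number of exposed coordinates}]\le n+4N^22^{-k/2}T.$$

Given $\sigma$, a collection of records consistent with the learner has probability $\prod_{\mathcal R}p_\sigma(\mathcal R)$. By Lemma A.2, this depends only on exposed coordinates. Given the records, every unexposed $\sigma_i$ is therefore uniform. The output policy is determined by the records, so at such an $i$ it takes the wrong first action with probability $1/2$. Its expected sub-optimality is at least
$$\frac\Delta2\Big(1-\frac{n+4N^22^{-k/2}T}{m}\Big). \tag{4}$$

Take $c=2^{-59}$. Choose $k\equiv2\pmod4$ in $[2^{-24}K,2^{-23}K]$, and put
$$L=\min\big\{\lfloor H/2\rfloor-2,\ \lfloor\log_2(d/(4k))\rfloor\big\}.$$
Then $L\ge21$, $G\ge H/2$, $4kW\le d$ and $kW\ge2^{-27}\min\{d,K2^{H/2}\}$. So (1) holds. Since $k^{3/2}\le2^{-34}H/\varepsilon$, Lemma A.1 gives $\Delta\ge4\varepsilon$.

By (4), success requires $n+4N^22^{-k/2}T\ge m/2$, which implies the stated bound. A record with a single query is never leaky, so $N=1$ forces $n\ge m/2$. ∎

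### A.4 Technical Lemmas

**Technical Lemma A.5.** *If $k\ge6$, $k\equiv2\pmod4$ and $x$ is uniform on $\{\pm1\}^k$, then $\mathbb E\big[|\sum_jx_j|\prod_jx_j\big]\ge1/\sqrt{2k}$.*

*Proof.* The expectation is $2^{-k}\sum_i(-1)^{k-i}\binom ki|2i-k|$. This is $2^{-k}$ times the $k$-th forward difference at $0$ of $F(i)=|2i-k|$. The second difference of $F$ is $4$ at $r=k/2-1$ and zero elsewhere. As $r$ is even, the expectation equals $4^{-r}\binom{2r}r\ge1/(2\sqrt r)\ge1/\sqrt{2k}$. ∎

**Technical Lemma A.6.** *Throw $t\ge1$ balls independently and uniformly into at least $2^{20}t$ bins. The probability that at most $t/2$ bins hold an odd number of balls is at most $16^{-t}$.*

*Proof.* A ball landing in an empty bin raises the number of odd bins by one. Any other ball lowers it by at most one. So at least $t/4$ balls must land in occupied bins. Each does so with conditional probability at most $2^{-20}$, and a union bound gives $2^t(2^{-20})^{t/4}=16^{-t}$. ∎

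## Appendix B. General Representation Class Analysis

The standard facts (F1)–(F3) used below are stated in Section B.3.

### B.1 Basic Lemmas

Given a pool $z_1,\dots,z_p\in\mathbb R^d$ and an integer $q\ge2d$, its *$q$-point design* is the lexicographically first tuple $(i_1,\dots,i_q)\in[p]^q$ that maximizes the determinant of $\Lambda=\sum_jz_{i_j}z_{i_j}^\top$ on the span of the pool. Its ellipsoid is
$$\mathcal E=\{z\in\operatorname{range}\Lambda:z^\top\Lambda^\dagger z\le2d/q\}.$$

**Lemma B.1 (designs).**

1. *Every $z\in\mathcal E$ equals $\sum_j\lambda_jz_{i_j}$, where $\lambda_j=z^\top\Lambda^\dagger z_{i_j}$ and $\|\lambda\|_2^2\le2d/q\le1$.*
2. *Every pool vector lies in $\mathcal E$.*
3. *If $z_1,\dots,z_p,z$ are i.i.d., then $\Pr[z\notin\mathcal E]\le q/(p+1)$.*

*Proof.* Part 1 follows from $\Lambda\Lambda^\dagger z=z$ and $\|\lambda\|_2^2=z^\top\Lambda^\dagger z$.

For part 2, work in the span of the pool, of dimension $r\le d$. There $\Lambda$ is invertible. For a pool vector $z$, put $\Lambda'=\Lambda+zz^\top$. Summing over the $q+1$ vectors $v$ that form $\Lambda'$ gives
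$$(q+1)\det\Lambda\ge\sum_v\det(\Lambda'-vv^\top)=(q+1-r)\det\Lambda'.$$
Since $\det\Lambda'=(1+z^\top\Lambda^{-1}z)\det\Lambda$, we obtain $z^\top\Lambda^{-1}z\le r/(q+1-r)\le2d/q$.

For part 3, form the design of all $p+1$ vectors. Deleting an unselected vector changes neither the span nor the design, and that vector lies in the ellipsoid by part 2. At most $q$ vectors are selected, so exchangeability gives the bound. ∎

For $E\subseteq\mathcal S_h$, define
$$\operatorname{reach}_h(E)=\mathbb E_{\mu\sim\eta}\max_\pi\Pr{}^{\mu,\pi}[s_h\in E].$$
The maximizing policy may depend on the task.

**Lemma B.2 (coverage from one query per task).** *Let $\zeta\in(0,1)$. With one query to each of $\operatorname{poly}(d,H,A,1/\zeta)\,\mathcal C\log2\mathcal C$ tasks, one can construct distributions $\nu_h$ such that*
$$\operatorname{reach}_h(E)\le\Gamma\,\nu_h(E)+Z_h\qquad\text{for all }E\subseteq\mathcal S_h.$$
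*Here $\Gamma=\operatorname{poly}(d,H,A,1/\zeta)$ is deterministic and $\mathbb EZ_h\le\zeta$. A draw from $\nu_h$ costs at most one query to a fresh task.*

*Proof.* Let $\bar P_h=\mathbb E_\mu P_h^\mu$. A query to a fresh task samples from $\bar P_h$. Let $\mathcal F_h$ consist of the sets
$$\{s:\phi_h(s,a)\notin\mathcal E\text{ for some }a\},$$
over all $\phi\in\Phi$ and all ellipsoids $\mathcal E$. On finitely many points, any ellipsoid agrees with a set $\{z:z^\top Mz\le1\}$. So the condition $B^\top\xi\in\mathcal E$ is a halfspace condition on $\xi\xi^\top$. By Sauer's lemma, $\mathcal F_h$ induces at most $J(vA+1)^{D^2+1}$ patterns on $v$ states.

*Construction.* Put $p=\lceil16d^3AH/\zeta\rceil$ and $\nu_1=\nu_1'=\rho$. At level $h$, draw a pool $X_h$ of $p$ independent pairs from $\nu'_h\times\operatorname{Unif}(\mathcal A)$. If $h<H$, form an empirical estimate $\hat P_h(\cdot\mid x)$ of $\bar P_h(\cdot\mid x)$ for each $x\in X_h$. By (F2), the stated number of tasks suffices for
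$$\gamma_h=\max_{x\in X_h,\,E\in\mathcal F_{h+1}}|\hat P_h(E\mid x)-\bar P_h(E\mid x)|$$
to have expectation at most $\zeta/(24d^2H)$. Choose $x_1',\dots,x_{2d}'\in X_h$, with repetition allowed, to minimize
$$\max_{x\in X_h,\,E\in\mathcal F_{h+1}}\Big[\hat P_h(E\mid x)-\sum_j\hat P_h(E\mid x_j')\Big]. \tag{5}$$
Define
$$\nu_{h+1}=\frac1p\sum_{x\in X_h}\bar P_h(\cdot\mid x),\qquad\nu'_{h+1}=\frac1{2d}\sum_j\bar P_h(\cdot\mid x_j').$$

*Analysis.* Let $x_1^*,\dots,x_{2d}^*$ be the $2d$-point design of the true features $\phi_h^*(X_h)$. Let $U_h\in\mathcal F_h$ be the set of states at which some action has its true feature outside the ellipsoid of this design. Lemma B.1(3) gives $\mathbb E\nu_h'(U_h)\le2dA/p$.

If $\phi_h^*(x)$ lies in that ellipsoid, its coefficients in Lemma B.1(1) have absolute value at most one. Linearity and nonnegativity then give
$$P_h^\mu(E\mid x)\le\sum_jP_h^\mu(E\mid x_j^*)\qquad\text{for every $\mu$ and $E$}. \tag{6}$$
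Splitting according to whether $s_h\in U_h$, we get, for every $E$,
$$\operatorname{reach}_{h+1}(E)\le\operatorname{reach}_h(U_h)+2d\max_{x\in X_h}\bar P_h(E\mid x). \tag{7}$$
This is the claimed inequality with $\Gamma=2dp$, $Z_1=0$ and $Z_{h+1}=\operatorname{reach}_h(U_h)$.

It remains to bound $\mathbb E\operatorname{reach}_h(U_h)$. By Lemma B.1(2), inequality (6) holds for all $x\in X_h$. So the tuple $(x_j^*)$ makes (5) at most $(2d+1)\gamma_h$, and the chosen tuple does at least as well. It follows that
$$\max_{x\in X_h}\bar P_h(E\mid x)\le2d\,\nu'_{h+1}(E)+6d\gamma_h\qquad\text{for all }E\in\mathcal F_{h+1}.$$
Taking $E=U_{h+1}$ in (7) gives
$$\operatorname{reach}_{h+1}(U_{h+1})\le\operatorname{reach}_h(U_h)+4d^2\nu_{h+1}'(U_{h+1})+12d^2\gamma_h.$$
The last two terms have total expectation at most $\zeta/H$. Also $\mathbb E\operatorname{reach}_1(U_1)=\mathbb E\nu_1'(U_1)\le\zeta/H$. Summing over levels completes the proof. ∎

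**Lemma B.3 (features from two labels per task).** *Fix a level $h$, a labeler, a distribution $\nu$ on pairs, $q\ge2d$ and $\tau,\delta\in(0,1)$. Let $g$ be the random function that the labeler fixes on a task from $\eta$. Use $\operatorname{poly}(H,q,1/\tau,1/\delta)\,\mathcal C$ draws from $\nu$ and as many tasks, with two labels per task. Then one can find a map $\hat\phi$ and a $q$-point design $x_1,\dots,x_q$, with ellipsoid $\mathcal E$ and coefficients $\lambda_j(x)$, such that*
$$\mathcal G=\Big\{x:\hat\phi(x)\in\mathcal E,\ \ \mathbb E_g\Big(\sum_j\lambda_j(x)g(x_j)-g(x)\Big)^2\le\tau^2\Big\}$$
*satisfies $\mathbb E\,\nu(\mathcal G^c)\le\delta$.*

*Proof.* Divide the labels and $\tau$ by $H$, so that labels lie in $[0,1]$. Write $g=\phi_h^{*\top}w$ with $w$ of minimum norm. Then $w$ is bounded, because $g$ is. The product of two labels at $x,x'$ has mean
$$\mathsf K(x,x')=\mathbb E[g(x)g(x')]=\phi_h^*(x)^\top\mathbb E[ww^\top]\phi_h^*(x').$$

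Consider all $[0,1]$-valued functions $\phi_h(x)^\top M\phi_h(x')$ with $\phi\in\Phi$. They lie in a union of $J$ linear spaces of dimension at most $D^2$. By (F3), they contain a $\gamma$-net in supremum norm of size at most $J(3/\gamma)^{D^2}$.

Fit the label products by least squares over this net, using independent pairs $(x,x')\sim\nu\otimes\nu$ and a fresh task for each pair. The excess population loss of a function is its squared $L^2(\nu\otimes\nu)$ distance from $\mathsf K$. By (F1), $\operatorname{poly}(1/\gamma)\,\mathcal C$ tasks give a minimizer $\hat{\mathsf K}$ with
$$\mathbb E\|\hat{\mathsf K}-\mathsf K\|_{L^2(\nu\otimes\nu)}\le2\gamma.$$
Let $\hat\phi$ be a representation that defines $\hat{\mathsf K}$.

View the kernels as operators on $L^2(\nu)$. Let $\Pi$ project onto the orthogonal complement of the coordinates of $\hat\phi$. Then $\Pi\hat{\mathsf K}\Pi=0$, and $\Pi\mathsf K\Pi$ has rank at most $d$. Hence
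$$\mathbb E_g\|\Pi g\|^2=\operatorname{Tr}(\Pi\mathsf K\Pi)\le d\,\|\hat{\mathsf K}-\mathsf K\|_{L^2(\nu\otimes\nu)}.$$
Let $g^\perp=g-\hat\phi^\top(\mathbb E_\nu\hat\phi\hat\phi^\top)^\dagger\mathbb E_\nu[\hat\phi g]$ and $F(x)=\mathbb E_g\,g^\perp(x)^2$. We have shown that $\mathbb E\int F\,d\nu\le2d\gamma$.

Draw a fresh pool $X$ of $p$ points from $\nu$, and take the $q$-point design of $\hat\phi(X)$. If $\hat\phi(x)\in\mathcal E$, the coefficients $\lambda_j(x)$ reproduce every linear function of $\hat\phi$, and $\|\lambda(x)\|_2\le1$. Therefore
$$\mathbb E_g\Big(\sum_j\lambda_j(x)g(x_j)-g(x)\Big)^2\le2F(x)+2\sum_jF(x_j)\le2F(x)+2q\sum_{x'\in X}F(x').$$
For $x\sim\nu$, the right side has expectation at most $8qpd\gamma$. Lemma B.1(3) and Markov's inequality give
$$\mathbb E\,\nu(\mathcal G^c)\le \frac qp+\frac{8qpd\gamma}{\tau^2}.$$
Take $p=\lceil2q/\delta\rceil$ and $\gamma=\delta\tau^2/(16qpd)$. ∎

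### B.2 Proof of Theorem 2

Apply Lemma B.2 with $\zeta=\omega/(2H)$. Put $\tau=\omega/\sqrt d$ and $\delta=\zeta/(\Gamma A)$. For $h=H,\dots,1$, apply Lemma B.3 with $\nu=\nu_h\times\operatorname{Unif}(\mathcal A)$ and the labelers below.

**Labelers for (a).** Both phases use $R+\hat V_{h+1}(s')$. On a source task, the labeler prepares $\hat V_{h+1}$ by running levels $H,\dots,h+1$ of Algorithm 2, whose features and designs are already fixed. Thus $N\le(H-1)q+2\le Hq=n$.

**Labelers for (b).** The target uses the labeler of (a). The possible fits $f_{h+1}$ lie in a space of dimension at most $d$. Their supremum norm is at most $\sqrt{2d/q}\cdot H\sqrt q=H\sqrt{2d}$. By (F3) and the rounding step, $\hat V_{h+1}$ belongs to a known list $\mathcal V$ with
$$|\mathcal V|\le(1+2H\sqrt{2d}/\omega)^d=(2dH/\varepsilon)^{O(d)}.$$
The source labeler prepares by drawing $V$ uniformly from $\mathcal V$, and returns $R+V(s')$. It uses $N=2$ queries.

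Here we apply Lemma B.3 with $\tau/\sqrt{|\mathcal V|}$ in place of $\tau$. In each task, the squared error for $\hat V_{h+1}$ is at most the sum of the squared errors for all $V\in\mathcal V$. So the conclusion of that lemma holds for the target labeler with tolerance $\tau$.

**Labelers for (c).** Both phases use sparse sampling [17]. Put $v=\lceil H^4\log(2A)/\omega^2\rceil$ and $Y_{H+1}=0$. A level-$h$ label is $R+Y_{h+1}(s')$. The variable $Y_h(s)$ is the maximum over $a$ of the average of $v$ fresh level-$h$ labels at $(s,a)$. A label costs at most $(2Av)^{H-1}$ queries, and its mean $g_h=r_h+P_h\mathbb EY_{h+1}$ is linear in $\phi_h^*$. Jensen's inequality and (F1) give
$$0\le\mathbb EY_h(s)-\max_ag_h(s,a)\le H\sqrt{\log(A)/(2v)}\le\omega/H.$$
By induction, $\|g_h-Q_h^\star\|_\infty\le\omega$.

In all three cases, the budgets follow from these counts and Lemmas B.2 and B.3. It remains to bound the sub-optimality.

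**Error at one level.** Let $g_h$ be the mean function of the target's level-$h$ labels. Let $x_h=(s_h,a_h)$ be generated by any policy, which may depend on the target task and on all the data. We claim that
$$\mathbb E\,|\hat Q_h(x_h)-g_h(x_h)|\le4\omega. \tag{8}$$
Write $f_h-g_h=b_h+e_h$, where
$$b_h(x)=\sum_j\lambda_{h,j}(x)g_h(x_{h,j})-g_h(x),\qquad e_h(x)=\sum_j\lambda_{h,j}(x)\big(y_j-g_h(x_{h,j})\big).$$
Since $g_h$ takes values in $[0,H-h+1]$, clipping cannot increase the error. So
$$|\hat Q_h-g_h|\le\min\{H,\ \omega+|b_h|+|e_h|\}.$$

*Uncovered states.* Let $\mathcal G_h$ be the set of Lemma B.3 for the target labeler, with tolerance $\tau$. It depends on the source phase but not on the target task. Let $E_h$ be the set of states that have an action outside $\mathcal G_h$. Then
$$\Pr[x_h\notin\mathcal G_h]\le\mathbb E\operatorname{reach}_h(E_h)\le\Gamma A\delta+\zeta=\omega/H.$$
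This event contributes at most $\omega$ to (8).

*Bias.* Condition on the source phase. Write $g_h=\phi_h^{*\top}w$ with $w$ of minimum norm, and put $M=\mathbb E[ww^\top]$. Then $b_h(x)=u(x)^\top w$ for a deterministic vector $u(x)$, and $u(x)^\top Mu(x)\le\tau^2$ on $\mathcal G_h$. Almost surely $w\in\operatorname{range}M$. By Cauchy–Schwarz,
$$\mathbb E\max_{x\in\mathcal G_h}|b_h(x)|\le\tau\,\mathbb E\sqrt{w^\top M^\dagger w}\le\tau\sqrt d=\omega.$$

*Noise.* Condition also on the target task and the labeler's preparation. Since $\|\lambda_h(x)\|_2^2\le2d/q$, fact (F1) gives, for each fixed $x$ and each $\beta>0$,
$$\mathbb E\exp(\beta|e_h(x)|)\le2\exp\big(\beta^2H^2d/(4q)\big).$$
In a given task, any policy visits a level-$h$ pair with at most $A^H$ times the probability under the uniform policy. The latter probability does not depend on the labels. Hence
$$\mathbb E\exp(\beta|e_h(x_h)|)\le2A^H\exp\big(\beta^2H^2d/(4q)\big).$$
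Jensen's inequality and optimization over $\beta$ give $\mathbb E|e_h(x_h)|\le H\sqrt{d\log(2A^H)/q}\le\omega$.

Adding these three contributions and the rounding error proves (8).

**Sub-optimality.** Write $\mathbb E^\pi$ for expectation over a target trajectory of $\pi$ started from $\rho$. In (a) and (b), $g_h=r_h+P_h\hat V_{h+1}$. Telescoping gives
$$\mathbb E_\rho[V_1^\star-\hat V_1]\le\sum_h\mathbb E^{\pi^\star}[g_h-\hat Q_h],\qquad\mathbb E_\rho[\hat V_1-V_1^{\hat\pi}]=\sum_h\mathbb E^{\hat\pi}[\hat Q_h-g_h].$$
By (8), the expected sub-optimality is at most $8H\omega\le\varepsilon$.

In (c), we use
$$\mathbb E_\rho[V_1^\star-V_1^{\hat\pi}]=\sum_h\mathbb E^{\hat\pi}\big[Q_h^\star(s_h,\pi_h^\star(s_h))-Q_h^\star(s_h,\hat\pi_h(s_h))\big].$$
Since $\hat\pi_h$ is greedy, each difference is at most the sum of $|\hat Q_h-Q_h^\star|$ at the two pairs. Each pair is generated by a policy that follows $\hat\pi$ before level $h$, so (8) applies to both. Together with $\|g_h-Q^\star_h\|_\infty\le\omega$, this bounds the expected sub-optimality by $10H\omega=\varepsilon$. ∎

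### B.3 Technical Lemmas

We used the following standard results.

**(F1) Hoeffding's lemma.** If $Y$ takes values in an interval of length $b$, then $\mathbb Ee^{\beta(Y-\mathbb EY)}\le e^{\beta^2b^2/8}$ for all real $\beta$. Consequently, the expected maximum of $M$ centered averages, each of $v$ independent such variables, is at most $b\sqrt{\log(M)/(2v)}$.

**(F2) Vapnik–Chervonenkis inequality.** Suppose a family of sets induces at most $M$ patterns on any $v$ points. For $v$ i.i.d. samples, the expected largest difference between empirical and true probability over the family is at most $2\sqrt{2\log(2M)/v}$.

**(F3) Volume bound.** Any subset of a ball of radius $R$ in an $r$-dimensional normed space contains a $\gamma$-net of itself of size at most $(1+2R/\gamma)^r$.
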